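# A Self-Tuning Gradient Temporal Difference Algorithm and the Exact Horizon Exponent of Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how the traces of a gradient temporal difference algorithm should be chosen for off-policy learning with linear features. We first give a problem on which every choice of $(\sigma,\lambda)$ in $\mathrm{GQ}(\sigma,\lambda)$ has either a trace of infinite variance or an exponentially small key matrix. We then let an auxiliary weight vector choose the trace during learning, which removes the usual non-singularity assumption. Suppose that the features represent the value function, that importance ratios are at most $\rho_{\max}$, and that the target policy remains in any rarely sampled set for $\ell$ steps with probability at most $\beta^\ell$. We prove that the minimax sample complexity grows with the horizon $H$ as
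$$H^{\max\{2,\zeta\}+o(1)},\qquad \zeta=1+\frac{\log\rho_{\max}}{\log(1/\beta)}.$$
A least-squares version of the method attains this exponent in polynomial time. A gradient version, with linear time per step and linear memory, converges with probability one and attains the exponent $\max\{4,\zeta\}$.

## Keywords

Reinforcement Learning, Off-Policy Learning, Eligibility Traces, Minimax Sample Complexity

## 1. Introduction

In off-policy reinforcement learning, the trace coefficient decides which linear equation a temporal difference (TD) algorithm solves and how noisy that equation is.

For example, Tree Backup [3] has bounded traces, but it cuts them quickly. Importance sampling, as in $\mathrm{GQ}(\lambda)$ [4], keeps long traces whose variance can be infinite. Following the unification in [2], Zhao and Yang [1] interpolate between these methods by $\mathrm{GQ}(\sigma,\lambda)$. They compare 51 values of $\sigma$ and report that an intermediate value performs best. This raises two questions: how should the trace be chosen, and how well can the best choice perform?

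The convergence theory of gradient TD [5]-[9] takes the trace as given. It recovers the value function when the associated key matrix is non-singular, as assumed in [1, Assumption 4]. Off-policy, this matrix can be singular, and the fixed point can be arbitrarily poor [10]. Invertibility is necessary for a broad class of linear estimators [11]. Regularization [12] stabilizes the iteration but does not supply the missing equations.

Exact features alone do not make the problem tractable [13], and for general function classes neither does ordinary concentrability [14] [15]. The closest positive result is the tournament method of Xie and Jiang [16]. It requires *pushforward concentrability*, meaning that every transition law has bounded density with respect to the data. Jia et al. [15] analyze its evaluation version through an aggregated concentrability coefficient. These methods apply to general function classes, but they enumerate the class, which takes exponential time for linear features. Their sample bounds scale as $\varepsilon^{-4}$ in the accuracy $\varepsilon$.

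**Our Main Works**

Proposition 1 shows that tuning $(\sigma,\lambda)$ can fail even with one exact feature and a small, well-explored state space.

We therefore choose the trace by a *probe* vector $v$. A trace starts where $|\phi^\top v|$ is unusually large. It uses full importance sampling while this quantity stays large, and is cut afterwards. Lemma 1 shows that the resulting equations detect an error in direction $v$. The only coverage conditions are bounded importance ratios and an *escape condition*, which is weaker than pushforward concentrability.

The actual error direction is unknown, but a randomly restarted probe is an adequate substitute. Theorem 1 gives a finite-sample bound and almost sure convergence for an algorithm with the same order of cost per step as $\mathrm{GQ}(\sigma,\lambda)$. Theorem 2 treats a least-squares version. Both bounds scale as $\varepsilon^{-2}$, allow misspecified features, and involve no key matrix.

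Finally, Theorem 3 is a lower bound for all estimators. Together with Theorem 2, it determines the minimax horizon exponent and the exact order in the accuracy and the coverage constant.

## 2. Preliminary

### 2.1. Reinforcement Learning

We consider a finite Markov decision process with discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. None of our upper bounds depends explicitly on the number of states.

Write $X_t=(S_t,A_t)$, and let $P$ be the transition matrix on state-action pairs under the target policy $\pi$. If $R$ is the expected reward, the action-value function satisfies $q^\pi=R+\gamma Pq^\pi$.

### 2.2. Off-Policy Evaluation

Data come from a behavior policy $\mu$. Let $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$.

**Assumption 1 (Ergodicity).** *The behavior chain is irreducible and aperiodic, with stationary distribution $\xi>0$ on pairs, and $\rho_t\le\rho_{\max}$.*

Stationarity gives $(\xi P)(s,a)=\xi(s,a)\pi(a|s)/\mu(a|s)$, so
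$$\xi P\le\rho_{\max}\,\xi. \tag{1}$$

A *segment* is a behavior trajectory of $\ell$ transitions with $X_0\sim\xi$. We state the upper bounds for independent segments.

A single trajectory also suffices. Take $n$ segments, each preceded by a gap of $t_{\rm mix}\lceil\log_2(n/\delta)\rceil$ steps, where $t_{\rm mix}$ is the mixing time of the behavior chain. By coupling, their joint law is within $\delta$ in total variation of that of independent segments.

### 2.3. Traces and Linear Function Approximation

We approximate $q^\pi(x)$ by $\phi(x)^\top\theta$, where $\theta\in\mathbb R^p$. Put
$$\phi_t=\phi(X_t),\qquad \bar\phi_{t+1}=\sum_a\pi(a|S_{t+1})\phi(S_{t+1},a),$$
$$\delta_t(\theta)=R_{t+1}+\gamma\bar\phi_{t+1}^\top\theta-\phi_t^\top\theta .$$
$\mathrm{GQ}(\sigma,\lambda)$ uses the trace
$$e_t=\gamma\lambda c_{t,\sigma}e_{t-1}+\phi_t,\qquad c_{t,\sigma}=(1-\sigma)\pi(A_t|S_t)+\sigma\rho_t,$$
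and seeks a solution of $\mathbb E[e_t\delta_t(\theta)]=0$. Its key matrix is the stationary expectation
$$A_{\sigma,\lambda}=\mathbb E\big[e_t(\gamma\bar\phi_{t+1}-\phi_t)^\top\big].$$

## 3. Failure of Every Fixed $(\sigma,\lambda)$

**Proposition 1.** *For arbitrarily large $H$, there is a problem with $O(H)$ states, $\rho_{\max}=5$, and one feature that represents $q^\pi$ exactly, with the following property. For every $(\sigma,\lambda)\in[0,1]^2$,*
$$\mathbb E[e_t^2]=\infty\qquad\text{or}\qquad |A_{\sigma,\lambda}|\le5^{-H/8}.$$

*Proof.* Choose $\gamma^K=3/4$, so that $K\le H\le4K$. The states are $(i,u)$ with $1\le i\le2K$ and $u=\pm1$. Let $d$ assign mass $1/(12K)$ to each state with $i\le K$, and mass $5/(12K)$ to each other state.

The action *go* increases $i$ cyclically and preserves $u$. Let $d^+$ be the image of $d$ under this map. The action *reset* draws the next state from $(5d-d^+)/4$, which is a probability distribution. The target policy always goes, and the behavior policy goes with probability $1/5$. Hence $d$ is stationary.

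The feature is zero on reset pairs. On go pairs it equals $u\gamma^{K-i}$ for $i\le K$, and $u\gamma^{2K-i}/2$ for $i>K$. The function $g=\phi-\gamma P\phi$ vanishes except on go pairs with $i=K$ or $i=2K$. There it equals $5u/8$ and $-u/4$, respectively. With reward $g$, we have $q^\pi=\phi$.

Put $\chi=\gamma\lambda(1+4\sigma)/5$. Expanding the trace gives
$$A_{\sigma,\lambda}=-\sum_{k\ge0}\chi^k\,\mathbb E_\xi[\phi\,P^kg].$$
For $k<K$, the expectation is a multiple of $\frac58-5\cdot\frac12\cdot\frac14=0$. For all $k$, its absolute value is at most $1/8$. Thus
$$|A_{\sigma,\lambda}|\le\frac{\chi^K}{8(1-\chi)}.$$

With probability $\frac45\,5^{-k-1}$, the current run of go actions has length $k+1$. On this event, $|e_t|\ge\frac38(5\chi)^k$. A finite second moment therefore requires $\chi<5^{-1/2}$, and then $|A_{\sigma,\lambda}|\le5^{-K/2}$. □

Even when the variance is infinite, all the signal in this example comes from traces of length at least $K$. Such traces occur with probability at most $5^{-K}$.

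## 4. Gradient TD with a Self-Tuning Trace

The algorithms use positive integers $\ell,C,L,J$ and a number $z\in(0,1/2]$. These and the other parameters are specified in Section 5.1. Put $N_i=8CL^i$.

### 4.1. The Trace Selected by a Probe

Fix a probe $v\in\mathbb R^p$. Each call to the following procedures uses fresh segments.

**Threshold$(v)$.** Return the maximum $\tau$ of $|\phi_0^\top v|$ over $2C$ segments.

**Sample$(v,\tau,N)$.** Among $N$ segments, select the first that maximizes $|\phi_0^\top v|$. Along it, run the scalar trace
$$e_0=\operatorname{sgn}(\phi_0^\top v)\,\mathbf 1\{|\phi_0^\top v|\ge\tau\},\qquad e_t=\gamma c_te_{t-1},\qquad c_t=\rho_t\mathbf 1\{|\phi_t^\top v|>\tau\}. \tag{2}$$
Return
$$\psi=\sum_{t<\ell}e_t(\phi_t-\gamma\bar\phi_{t+1}),\qquad y=\sum_{t<\ell}e_tR_{t+1}.$$

Thus $y-\psi^\top\theta=\sum_{t<\ell}e_t\delta_t(\theta)$ is a multi-step TD error. The selection uses only the starting pairs, so it does not bias the subsequent transitions.

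### 4.2. The Gradient Algorithm

The probe follows the same recursion as $\theta$, with zero rewards and a larger step-size. It acts as an artificial error whose direction is known.

**Algorithm 1 (Self-Tuning GQ).** Set $\theta=0$. For each epoch $k=0,1,\dots$:

1. Let $v$ be a uniformly random standard basis vector.
2. Repeat $T$ times:
   - Draw $i\in\{0,\dots,J-1\}$ with probability $q_i\propto z^{4i}$, and put $w=z^{-2i}$.
   - Draw $\tau$ from Threshold$(v)$.
   - Draw $(\psi,y)$ and $(\psi',y')$ independently from Sample$(v,\tau,N_i)$.
   - Update
$$\theta\leftarrow\theta+\omega_k\alpha w\,\psi\,(y'-\psi'^\top\theta),\qquad v\leftarrow v-\alpha w\,\psi\,(\psi'^\top v).$$

We write $\theta_k$ for the weights at the start of epoch $k$.

**Computational complexity.** Sample retains only $(\psi,y)$ and the score of the best segment seen so far. Algorithm 1 therefore takes $O(|\mathcal A|p)$ time per transition and stores $O(p)$ numbers.

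### 4.3. The Least-Squares Algorithm

With $O(p^2)$ memory, the probe can be the least determined direction.

**Algorithm 2 (Self-Tuning LSTD).** Set $V=0\in\mathbb R^{p\times p}$ and $h=0\in\mathbb R^p$. Repeat $m$ times:

1. Let $v$ be a unit eigenvector for the least eigenvalue of $V$, and draw $\tau$ from Threshold$(v)$.
2. For each $i<J$, average $\lceil nz^{2i}\rceil$ outputs of Sample$(v,\tau,N_i)$ to obtain $(\psi^{(i)},y^{(i)})$.
3. Put $(\hat\psi,\hat y)=\sum_{i<J}z^i(\psi^{(i)},y^{(i)})$. Add $\hat\psi\hat\psi^\top$ to $V$ and $\hat\psi\hat y$ to $h$.

Output $\hat\theta=V^{-1}h$, or $0$ if $V$ is singular.

**Remark 1 (Origins of the ingredients).** State-dependent and history-dependent traces appear in [2] [6] [18]. Testing Bellman errors on level sets of candidate functions is central to [16], and general test functions are studied in [26]. Gradient estimates from two independent samples appear in [19] [20]. Our updates are also related to randomized Kaczmarz iteration [22] and randomized multilevel estimation [23]. The new steps are the inequality for the trace (2) and the argument that a probe can replace the unknown error.

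## 5. Convergence Analysis

### 5.1. Additional Assumptions

**Assumption 2 (Features).** *We have $\|\phi\|\le1$ and $|R_t|\le1$. For some $\nu>0$,*
$$\mathbb E_\xi|\phi^\top v|\ge\nu\|v\|\quad\text{for all }v.$$
*There is a vector $\theta_\star$ with $\|\theta_\star\|\le1$ and $\|q^\pi-\phi^\top\theta_\star\|_\infty\le\varepsilon_0$.*

The unit bounds fix the scale. Linearly independent features allow $\nu=\lambda_{\min}(\mathbb E_\xi[\phi\phi^\top])$. We call the problem *realizable* if $\varepsilon_0=0$.

**Assumption 3 (Escape from Rare Sets).** *There are integers $C\ge2$ and $\ell_0\ge1$, and a number $\beta\in(0,1)$, such that for every pair $x$ and every set $B$ of pairs with $\xi(B)\le1/C$,*
$$\mathbb P^\pi(X_1,\dots,X_{\ell_0}\in B\mid X_0=x)\le\beta^{\ell_0}.$$

This is a survival version of Doeblin's condition [21]. It allows the target policy to enter poorly sampled regions, provided that it does not stay there. It places no condition on the features and does not require the target chain to mix.

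**Parameters.** Choose a multiple $\ell$ of $\ell_0$ with $2\beta^\ell\le1/2$, and put
$$z=2\beta^\ell,\qquad L=\lceil(\rho_{\max}/\beta)^\ell\rceil,\qquad W=2\ell\rho_{\max}^{\ell-1},$$
$$\eta=\frac{\nu}{4H},\qquad J=\Big\lceil\frac{\log(1/\eta)}{\log(1/z)}\Big\rceil,\qquad \zeta_\ell=\frac{\log L}{\log(1/z)}.$$
Every sample satisfies $\|\psi\|,|y|\le W$. Moreover,
$$z^J\le\eta<z^{J-1},\qquad N_i=8Cz^{-i\zeta_\ell},\qquad \lim_{\ell\to\infty}\zeta_\ell=\zeta:=1+\frac{\log\rho_{\max}}{\log(1/\beta)}. \tag{3}$$

For Algorithm 1, put
$$\kappa=\frac{\eta^2}{2J},\qquad \Gamma^2=JW^4,\qquad \alpha=\frac{\kappa}{\Gamma^2},\qquad T=\Big\lceil\frac{\log(64p)}{\alpha\kappa}\Big\rceil,$$
$$\Lambda=T\alpha\kappa,\qquad k_0=3\cdot10^4p^2\Lambda,\qquad \omega_k=\frac{84p}{k+k_0}.$$
Here $J=O(\log(1/\eta))$ and $\log(64p)\le\Lambda\le1+\log(64p)$.

For Algorithm 2 with target accuracy $\varepsilon\le1$, put
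$$m=32p\lceil\log_2(W/\eta)\rceil,\qquad n=\frac{640\,mJW^2}{\eta^2\varepsilon^2}.$$

### 5.2. Main Results and Discussion

The following lemma replaces the non-singularity assumption. Write $\bar\psi_i(v,\tau)$ for the mean of $\psi$ under Sample$(v,\tau,N_i)$.

**Lemma 1.** *Under Assumptions 1-3, the following hold for every $v$.*

*(i) For every $\tau\ge0$ and $N$, the output of Sample$(v,\tau,N)$ satisfies $|\mathbb E[y-\psi^\top\theta_\star]|\le2\varepsilon_0$.*

*(ii) With probability at least $3/5$, the output $\tau$ of Threshold$(v)$ satisfies*
$$\sum_{i<J}z^i\,\bar\psi_i(v,\tau)^\top v\ge\eta\|v\|. \tag{4}$$

*Proof.* See **Appendix A**. □

**Theorem 1 (Convergence of Algorithm 1).** *Under Assumptions 1-3,*
$$\mathbb E\|\theta_k-\theta_\star\|^2\le\frac{8k_0}{k+k_0}+\frac{1512\,p\Lambda}{\kappa}\,\varepsilon_0^2. \tag{5}$$
*The expected number of segments in an epoch is at most*
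$$72\,\Lambda J^4W^4\,C\,\eta^{-\max\{4,\zeta_\ell\}}.$$
*If $\varepsilon_0=0$, then $\theta_k\to\theta_\star$ with probability one.*

*Proof.* See **Appendix B**. □

**Theorem 2 (Accuracy of Algorithm 2).** *Under Assumptions 1-3, with probability at least $0.9$,*
$$\|\hat\theta-\theta_\star\|^2\le\varepsilon^2+\frac{2560\,m}{\eta^2}\,\varepsilon_0^2.$$
*The algorithm reads $O\big(m^2J^2W^2\,C\,\eta^{-\max\{2,\zeta_\ell\}}\varepsilon^{-2}\big)$ segments.*

*Proof.* See **Appendix C**. □

**Remark 2 (Misspecification).** Since $\|\phi\|\le1$, both theorems control the value error at every pair. Up to logarithms, misspecification contributes $\sqrt p\,H\varepsilon_0/\nu$. This term has no polynomial dependence on $C$, $\rho_{\max}$ or $\beta$. The error of an ordinary off-policy TD fixed point can be unbounded [10].

**Theorem 3 (Lower Bound).** *Fix $\rho_{\max}>1$ and $\beta\in(0,1)$. Suppose that*
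$$C>\frac{\rho_{\max}^2}{\rho_{\max}-1},\qquad H\ge\frac{2\log C}{\log\rho_{\max}},\qquad \nu,\varepsilon\le\frac14.$$
*Consider an estimator that has error at most $\varepsilon$ with probability $0.9$ on every realizable one-feature problem satisfying Assumptions 1-3 with $\ell_0=1$. Then it needs at least*
$$c\,\frac{C}{\varepsilon^2}\Big(\frac H\nu\Big)^{\max\{2,\zeta(\gamma)\}}$$
*transitions, where $\zeta(\gamma)=\log(\rho_{\max}/\beta)/\log(1/(\gamma\beta))$ and $c>0$ depends only on $\rho_{\max}$ and $\beta$. This holds for independent segments and for a stationary trajectory, even if the transition probabilities are known.*

*Proof.* See **Appendix D**. □

**Corollary 1 (Minimax Exponent).** *Let $n^\star$ be the least number of transitions, supplied in independent segments, that gives error $\varepsilon$ with probability $0.9$ on all realizable problems with at most $p$ features satisfying Assumptions 1-3. For every $\iota>0$, in the range of Theorem 3 and for $H\ge H_0$,*
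$$c_1\,\frac{C}{\varepsilon^2}\Big(\frac H\nu\Big)^{\max\{2,\zeta\}-\iota}\le n^\star\le c_2\,p^2\,\frac{C}{\varepsilon^2}\Big(\frac H\nu\Big)^{\max\{2,\zeta\}+\iota}.$$
*The positive constants $c_1,c_2,H_0$ depend only on $\rho_{\max},\beta,\ell_0,\iota$. If $\zeta\ge4$, Algorithm 1 attains the upper bound up to a factor $O(\log^2(2p))$.*

*Proof.* Fix $\ell$ with $\zeta_\ell\le\zeta+\iota/2$. Apply Theorem 2, and absorb the logarithms of $H/\nu$ into the remaining $\iota/2$. For Algorithm 1, take $O(k_0/\varepsilon^2)$ epochs and apply Markov's inequality to the error and to the number of segments.

Assumption 3 with $\ell_0=1$ implies the same assumption for every $\ell_0$. Also $\zeta(\gamma)\to\zeta$ as $\gamma\to1$. The lower bound therefore follows from Theorem 3. □

## 6. Examples

We now verify Assumption 3 in four settings. The notation $\tilde O$ hides logarithmic factors.

(1) **Pushforward concentrability.** Suppose that $P(x,\cdot)\le C_0\xi$ for all $x$. Take $\ell=\ell_0=1$, $\beta=1/(4\lceil\rho_{\max}\rceil)$ and $C=\lceil C_0/\beta\rceil$. Then $W=2$ and $\zeta_1\le2$. Algorithms 1 and 2 need, respectively,
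$$\tilde O\Big(\frac{p^2\rho_{\max}C_0H^4}{\nu^4\varepsilon^2}\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{p^2\rho_{\max}C_0H^2}{\nu^2\varepsilon^2}\Big)$$
transitions. No importance ratio is evaluated when $\ell=1$. The proofs then use stationarity only through (1), so they also cover an arbitrary data distribution $\xi$, with $C_0$ in place of $\rho_{\max}$. For well-conditioned linear features, evaluation under the coverage condition of [16] therefore takes polynomial time.

(2) **Occasional noise.** Suppose that $P=\beta_0P_1+(1-\beta_0)P_2$, where $P_2(x,\cdot)\le C_0\xi$ and $P_1$ is arbitrary. Assumption 3 holds with $\ell_0=1$, any $\beta\in(\beta_0,1)$, and $C=\lceil C_0/(\beta-\beta_0)\rceil$. If $P_1$ is deterministic, the pushforward coefficient can be as large as the order of the number of states. Our bounds are unaffected.

(3) **A mixing target policy.** Suppose that every $P^{\ell_0}(x,\cdot)$ is within $1/4$ in total variation of a distribution bounded by $C_0\xi$. Then Assumption 3 holds with $C=\lceil4C_0\rceil$ and $\beta=2^{-1/\ell_0}$, so $\zeta=1+\ell_0\log_2\rho_{\max}$. A similar product of mixing time and log-overlap governs the rates of Hu and Wager [17] for partially observed problems. There it enters the exponent of the accuracy, while here that exponent remains two.

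(4) **The problem of Section 3.** Every pair has mass at least $1/(60K)$. We may take $C=61K$, $\beta=1/20$, $\ell=\ell_0=1$ and $\nu=3/40$. Algorithm 1 needs $\tilde O(H^5/\varepsilon^2)$ transitions, and Algorithm 2 needs $\tilde O(H^3/\varepsilon^2)$.

## 7. Conclusion

In this paper, we have shown that no fixed $(\sigma,\lambda)$ ensures a usable off-policy equation, while a trace selected by a probe does under the escape condition. The resulting algorithms need no non-singular key matrix, and their horizon exponent is determined by the importance ratios and the escape rate.

We do not know whether the factor $p^2$ is necessary, or whether linear memory can attain the optimal exponent when $\zeta<4$. The algorithms also require valid bounds on $C,\beta,\ell_0,\rho_{\max}$ and $\nu$. Their constants have not been optimized, and we have not tested them empirically.

## Appendix

### A. Proof of Lemma 1

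Put $f=\phi^\top v$, $F=|f|$, $B=\{F>\tau\}$ and $Z=(F-\tau)_+$.

**Step 1: The Equation Defined by the Trace.**

Let $U$ be the smaller of $\ell$ and the first time $t\ge1$ at which $X_t\notin B$. For $t<\ell$, the product $c_1\cdots c_t$ is the likelihood ratio of $\pi$ to $\mu$, multiplied by $\mathbf 1\{U>t\}$. Changing measure and telescoping give, for every function $g$,
$$\mathbb E^\mu_x\sum_{t<\ell}\gamma^tc_1\cdots c_t\,(g-\gamma Pg)(X_t)=g(x)-\mathbb E_x^\pi[\gamma^Ug(X_U)]. \tag{6}$$

Given its starting pair, the selected segment is an ordinary behavior trajectory. Take $g=q^\pi-\phi^\top\theta_\star$. The conditional mean of $\delta_t(\theta_\star)$ is $(g-\gamma Pg)(X_t)$. Since $|e_0|\le1$ and $\|g\|_\infty\le\varepsilon_0$, (6) proves (i).

**Step 2: A Good Threshold.**

Call $\tau$ good if
$$\xi(F>\tau)\le\frac1C\qquad\text{and}\qquad\xi(F\ge\tau)\ge\frac1{8C}.$$
Let $\tau_0$ be the least value of $F$ satisfying the first inequality. Then $\xi(F\ge\tau_0)>1/C$. The first inequality fails only if all $2C$ draws miss this set, which has probability at most $e^{-2}$.

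The set of $x$ with $\xi(F\ge F(x))<1/(8C)$ has mass below $1/(8C)$. The second inequality fails only if some draw hits this set, which has probability at most $1/4$.

Thus $\tau$ is good with probability at least $3/5$. Fix a good $\tau$.

**Step 3: A Recursion between Levels.**

Define the sub-Markov kernel
$$\mathcal Kg(x)=\mathbb E^\pi_x[g(X_\ell);\,X_1,\dots,X_\ell\in B].$$
Assumption 3, the Markov property and (1) give
$$\mathcal K\mathbf 1\le\beta^\ell,\qquad \xi\mathcal K\le\rho_{\max}^\ell\xi. \tag{7}$$

We have $|\gamma^Uf(X_U)|\le\gamma\tau+Z(X_U)$. The last term vanishes unless $X_1,\dots,X_\ell\in B$. Applying (6) to $f$ gives
$$\mathbb E[\psi^\top v\mid X_0=x]\ge(1-\gamma)\tau\,\mathbf 1\{F(x)\ge\tau\}+Z(x)-\mathcal KZ(x). \tag{8}$$
Indeed, $F=\tau+Z$ on $\{F\ge\tau\}$. Elsewhere, the left side is zero and the right side is nonpositive.

Let $\xi_i$ be the law of the starting pair selected from $N_i$ segments, and put $M_i=\mathbb E_{\xi_i}Z$. Then
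$$\xi_i\le N_i\xi,\qquad \xi_i(F\ge\tau)\ge1-e^{-1}\ge\tfrac12.$$
Since $Z$ is nondecreasing in $F$, the number $M_i$ is the expected maximum of $Z$ over $N_i$ independent draws. Using (7), $N_{i+1}\ge N_i(\rho_{\max}/\beta)^\ell$, and $1-(1-q)^N\ge\frac12\min\{1,Nq\}$, we obtain
$$\begin{aligned}
\mathbb E_{\xi_i}\mathcal KZ&=\int_0^\infty(\xi_i\mathcal K)(Z>s)\,ds\\
&\le\beta^\ell\int_0^\infty\min\{1,N_{i+1}\xi(Z>s)\}\,ds\ \le\ zM_{i+1}.
\end{aligned}$$
Averaging (8) therefore gives
$$\bar\psi_i(v,\tau)^\top v\ge\frac{\tau}{2H}+M_i-zM_{i+1}.$$

**Step 4: Telescoping.**

Multiply by $z^i$ and sum over $i<J$. Since $\tau+M_0\ge\mathbb E_\xi F\ge\nu\|v\|$ and $M_J\le\|v\|$,
$$\sum_{i<J}z^i\bar\psi_i(v,\tau)^\top v\ge\frac{\tau+M_0}{2H}-z^JM_J\ge(2\eta-\eta)\|v\|.$$
This proves (ii). □

### B. Proof of Theorem 1

Fix an epoch and condition on its initial weights. Let $t=0,\dots,T$ index its iterates. Write $u_t$ for the current value of $\theta-\theta_\star$, and put $\omega=\omega_k$. Our parameters ensure $\omega\le1/(336p\Lambda)$.

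The updates are
$$v_{t+1}=v_t-\alpha G_tv_t,\qquad u_{t+1}=u_t-\omega\alpha(G_tu_t-r_t),$$
where $G_t=w\psi\psi'^\top$ and $r_t=w\psi(y'-\psi'^\top\theta_\star)$. Let $\mathbb E_t$ denote conditioning on the past, and write $\bar G_t=\mathbb E_tG_t$ and $\bar r_t=\mathbb E_tr_t$.

**Step 1: Moments of an Update.**

The two samples are independent given $(v_t,i,\tau)$. Hence $\bar G_t=\mathbb E_t[w\bar\psi_i\bar\psi_i^\top]$ is symmetric and positive semidefinite. Since $q_i\ge\frac{15}{16}z^{4i}$, inequality (4) and Cauchy-Schwarz give
$$v_t^\top\bar G_tv_t\ge\frac35\cdot\frac{15}{16}\cdot\frac{\eta^2}{J}\|v_t\|^2\ge\kappa\|v_t\|^2. \tag{9}$$

Also $\mathbb Ew\le4/3$ and $\mathbb Ew^2\le J$. Using $\|\psi\|,|y|\le W$ and Lemma 1(i), we get
$$\mathbb E_t\|G_tv_t\|^2\le\Gamma^2\|v_t\|^2,\qquad \mathbb E_t\|G_tu_t-r_t\|^2\le2\Gamma^2(\|u_t\|^2+4), \tag{10}$$
$$|a^\top\bar r_t|\le3\varepsilon_0\sqrt{a^\top\bar G_ta}\quad\text{for every }a\in\mathbb R^p. \tag{11}$$

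**Step 2: Decay of the Probe.**

By (9), (10) and $\alpha\Gamma^2=\kappa$,
$$\mathbb E_t\|v_{t+1}\|^2\le\|v_t\|^2-\alpha v_t^\top\bar G_tv_t\le(1-\alpha\kappa)\|v_t\|^2.$$
Consequently, conditionally on $v_0$,
$$\mathbb E\|v_t\|^2\le1,\qquad \mathbb E\|v_T\|^2\le\frac1{64p},\qquad \alpha\sum_{t<T}\mathbb E[v_t^\top\bar G_tv_t]\le1. \tag{12}$$

**Step 3: An Energy Inequality for the Error.**

Define
$$D=\alpha\sum_{t<T}\mathbb E[u_t^\top\bar G_tu_t],\qquad b^2=9\varepsilon_0^2\alpha T,$$
$$Y=4+\max_{t\le T}\mathbb E\|u_t\|^2,\qquad \mathcal E=\omega b^2+2\omega^2\Lambda Y.$$
By (10), (11) and $6\varepsilon_0\sqrt s\le s+9\varepsilon_0^2$,
$$\mathbb E\|u_{t+1}\|^2\le\mathbb E\|u_t\|^2-\omega\alpha\mathbb E[u_t^\top\bar G_tu_t]+9\omega\alpha\varepsilon_0^2+2\omega^2\alpha^2\Gamma^2Y.$$
Since $T\alpha^2\Gamma^2=\Lambda$, summation gives
$$\mathbb E\|u_T\|^2\le\|u_0\|^2-\omega D+\mathcal E. \tag{13}$$
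The partial sums give $Y\le\|u_0\|^2+4+\mathcal E$. As $2\omega^2\Lambda\le1/2$, it follows that
$$\mathcal E\le2\omega b^2+4\omega^2\Lambda(\|u_0\|^2+4). \tag{14}$$

**Step 4: Decay of the Probe Forces Progress on the Error.**

Let $s_t=v_t^\top u_t$. The random initialization gives $\mathbb Es_0^2=\|u_0\|^2/p$. The updates give
$$\begin{aligned}
\mathbb E_t[s_{t+1}-s_t]={}&-\alpha(1+\omega)v_t^\top\bar G_tu_t+\omega\alpha v_t^\top\bar r_t\\
&+\omega\alpha^2\,\mathbb E_t\big[(G_tv_t)^\top(G_tu_t-r_t)\big].
\end{aligned}$$
Multiply by $s_0$, take expectations, and sum over $t<T$. This expresses $\mathbb Es_0^2$ as $\mathbb E[s_0s_T]$ plus three sums.

Put $S=\|u_0\|/\sqrt p$. Since (12) holds conditionally on $v_0$, Cauchy-Schwarz and (10)-(13) bound these four terms as follows:
$$|\mathbb E[s_0s_T]|\le\big(\mathbb E[s_0^2\|v_T\|^2]\big)^{1/2}\big(\mathbb E\|u_T\|^2\big)^{1/2}\le S\,\frac{\|u_0\|+\sqrt{\mathcal E}}{8\sqrt p},$$
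$$\alpha(1+\omega)\sum_{t<T}\mathbb E|s_0v_t^\top\bar G_tu_t|\le2\Big(\alpha\sum_{t<T}\mathbb E[s_0^2v_t^\top\bar G_tv_t]\Big)^{1/2}\sqrt D\le2S\sqrt D,$$
$$\omega\alpha\sum_{t<T}\mathbb E|s_0v_t^\top\bar r_t|\le S\omega b,$$
$$\omega\alpha^2\sum_{t<T}\mathbb E\big|s_0(G_tv_t)^\top(G_tu_t-r_t)\big|\le S\omega\Lambda\sqrt{2Y}.$$

Dividing by $S$ yields the following inequality, which is trivial if $S=0$:
$$\frac78S\le\frac{\sqrt{\mathcal E}}{8\sqrt p}+2\sqrt D+\omega b+\omega\Lambda\sqrt{2Y}.$$
Square it and use $\omega^2b^2+2\omega^2\Lambda^2Y\le\Lambda\mathcal E$. We obtain $\frac{49}{64}S^2\le16D+5\Lambda\mathcal E$, and hence
$$D\ge\frac{\|u_0\|^2}{21p}-\frac{\Lambda\mathcal E}{3}. \tag{15}$$

**Step 5: The Recursion over Epochs.**

Combining (13)-(15) with $\omega\le1/(336p\Lambda)$ gives
$$\begin{aligned}
\mathbb E\|u_T\|^2&\le\Big(1-\frac{\omega}{21p}\Big)\|u_0\|^2+2\mathcal E\\
&\le\Big(1-\frac{\omega}{42p}\Big)\|u_0\|^2+4\omega b^2+32\omega^2\Lambda.
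\end{aligned} \tag{16}$$

Let $d_k=\mathbb E\|\theta_k-\theta_\star\|^2$ and $j=k+k_0$. Then
$$d_{k+1}\le\Big(1-\frac2j\Big)d_k+\frac2j\cdot168pb^2+\frac{8k_0}{j^2}.$$
Since $d_0\le1$ and $(j-1)/j^2\le1/(j+1)$, induction gives
$$d_k\le168pb^2+\frac{8k_0}{k+k_0}.$$
Substituting $b^2=9\varepsilon_0^2\Lambda/\kappa$ proves (5).

If $\varepsilon_0=0$, inequality (16) shows that
$$\|\theta_k-\theta_\star\|^2+32\Lambda\sum_{j\ge k}\omega_j^2$$
is a nonnegative supermartingale. It converges almost surely. Its limit is zero by (5) and Fatou's lemma.

Finally, (3) bounds the expected number of segments in one update by
$$2C+2\sum_{i<J}q_iN_i\le18CJ\,\eta^{-(\zeta_\ell-4)_+}.$$
Multiplying by $T=4\Lambda J^3W^4\eta^{-4}$ gives the stated cost. □

### C. Proof of Theorem 2

We use the standard determinant argument from linear bandits [24].

**Step 1: The Matrix $V$ Becomes Well Conditioned.**

Call a round successful if $\hat\psi^\top v\ge\eta/2$. Given the past and $\tau$, the variance of $\hat\psi^\top v$ is at most
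$$\sum_{i<J}\frac{z^{2i}W^2}{nz^{2i}}=\frac{JW^2}{n}\le\frac{\eta^2}{24}.$$
By Lemma 1(ii) and Chebyshev's inequality, each round succeeds with conditional probability at least $\frac35\cdot\frac56=\frac12$. Thus at least $m/4$ rounds succeed, except with probability $e^{-m/8}\le e^{-12}$.

Suppose that $\lambda_{\min}(V)\le\eta^2/8$ at the end, and hence throughout. Put $\tilde V=V+(\eta^2/8)I$. A successful round multiplies $\det\tilde V$ by
$$1+\hat\psi^\top\tilde V^{-1}\hat\psi\ge1+\frac{(\hat\psi^\top v)^2}{\lambda_{\min}(\tilde V)}\ge2,$$
and no round decreases it.

Put $g=\lceil\log_2(W/\eta)\rceil\ge3$. Since $\|\hat\psi\|\le2W$, the arithmetic-geometric mean inequality bounds the total growth of the determinant by
$$\Big(1+\frac{32W^2m}{p\eta^2}\Big)^p\le(1+1024g\,4^g)^p<2^{8gp}=2^{m/4}.$$
Therefore $\lambda_{\min}(V)>\eta^2/8$ whenever at least $m/4$ rounds succeed.

**Step 2: The Residuals.**

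By Lemma 1(i), the residual $\hat y-\hat\psi^\top\theta_\star$ has conditional mean at most $4\varepsilon_0$ in absolute value. Its conditional variance is at most $4JW^2/n$. By Markov's inequality, with probability at least $0.95$ the sum of squared residuals is at most
$$20m\Big(\frac{4JW^2}{n}+16\varepsilon_0^2\Big).$$
The squared error of least squares is at most this sum divided by $\lambda_{\min}(V)$. Substituting the value of $n$ proves the error bound.

For $i<J$, we have $nz^{2i}\ge1$. By (3), the number of segments is at most
$$m\Big(2C+2n\sum_{i<J}z^{2i}N_i\Big)\le18CJ\,mn\,\eta^{-(\zeta_\ell-2)_+}.$$
This is the stated bound. □

### D. Proof of Theorem 3

Write $\rho=\rho_{\max}$. Let $d\ge0$ be the largest integer with $(1-1/\rho)\rho^{-d-1}>1/C$. The hypotheses give
$$\rho^{-d}\le\frac{\rho^3}{(\rho-1)C},\qquad \gamma^{d+1}\ge1-\frac{d+1}{H}\ge\frac12. \tag{17}$$

**Step 1: The Decision Process.**

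The states are $0,\dots,d+D$, where $D\ge0$ is chosen below. The action *reset* leads to state $0$. The action *go* acts as follows:

- From $i<d$, it leads to $i+1$.
- From $d\le i<d+D$, it leads to $i+1$ with probability $\beta$, and to $d$ otherwise.
- From $d+D$, it leads to $d$.

The target policy always goes, and the behavior policy goes with probability $1/\rho$. Assumption 1 holds.

For $i\le d$, the pair $(i,\mathrm{go})$ has mass at least $(1-1/\rho)\rho^{-i-1}>1/C$. It therefore belongs to no set of mass at most $1/C$. From every pair, the target chain moves to one of these pairs with probability at least $1-\beta$. Thus Assumption 3 holds with $\ell_0=1$.

The chain can be in state $d$ only if its last $d$ actions were go. Each further state has $\beta/\rho$ times the mass of its predecessor. Hence the top pair $x^\dagger=(d+D,\mathrm{go})$ satisfies
$$\xi(x^\dagger)\le\rho^{-d}(\beta/\rho)^D. \tag{18}$$

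**Step 2: The Feature and Rewards.**

Put $t=2\nu$ and $h=(1-\gamma)t/(1-\gamma\beta)$. Define
$$\phi(i,\mathrm{reset})=\gamma^{d+1}t,\qquad \phi(i,\mathrm{go})=\gamma^{d-i}t\quad(i\le d),$$
$$\phi(d+j,\mathrm{go})=t+h\big((\gamma\beta)^{-j}-1\big)\quad(0\le j\le D).$$
We restrict $D$ by $h(\gamma\beta)^{-D}\le1/2$, which allows $D=0$. By (17), $\nu\le\phi\le1$ everywhere.

Direct substitution shows that $\phi-\gamma P\phi$ vanishes except at $x^\dagger$. There it equals
$$g=\phi(x^\dagger)-\gamma t\in(0,1].$$
Let the reward be zero away from $x^\dagger$. At $x^\dagger$, let it be $\pm1$ with mean $g\theta_\star$, where $\theta_\star\in\{-2\varepsilon,2\varepsilon\}$. Then $q^\pi=\theta_\star\phi$, so Assumption 2 holds with $\varepsilon_0=0$.

**Step 3: Testing the Two Problems.**

We use Le Cam's two-point method [25]. For $0\le s\le1/2$, the Kullback-Leibler divergence between signs with means $s$ and $-s$ is
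$$s\log\frac{1+s}{1-s}\le3s^2.$$
The two problems have the same transitions. The divergence between their data laws over $n$ stationary transitions is therefore at most $12n\varepsilon^2g^2\xi(x^\dagger)$.

A successful estimator forces total variation distance at least $0.8$. By Pinsker's inequality, the divergence is then at least one. Using (17) and (18),
$$n\ge\frac{(\rho-1)C}{12\rho^3\varepsilon^2}\cdot\frac{(\rho/\beta)^D}{g^2}. \tag{19}$$

First take $D=0$. Then $g=2\nu/H$, and (19) gives the bound with exponent two.

Next take the largest allowed $D$. Then $g\le1$, and
$$(\gamma\beta)^{-D}>\frac{\gamma\beta}{2h}\ge\frac{\beta(1-\beta)}8\cdot\frac H\nu.$$
Since $\rho/\beta=(\gamma\beta)^{-\zeta(\gamma)}$ and $\zeta(\gamma)\le\zeta$,
$$(\rho/\beta)^D\ge\Big(\frac{\beta(1-\beta)}8\Big)^{\zeta}\Big(\frac H\nu\Big)^{\zeta(\gamma)}.$$
Substitution in (19) gives the bound with exponent $\zeta(\gamma)$. Taking the larger of the two bounds completes the proof. □
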